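\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Contrastive ICA at the minimax rate]{Contrastive independent component analysis at the minimax rate, from logarithmically many background samples}
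\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Contrastive independent component analysis (cICA) looks for patterns that occur in a foreground dataset and not in a background dataset. In dimension $p$, the error bound of Wang, Maraj and Seigal needs about $p^3$ background and $p^4$ foreground samples. It assumes nearly orthogonal patterns, and it has a term that does not decrease with the sample size. We give a polynomial-time algorithm that needs $O(\log p)$ background samples and $N_2=O(p^2)$ foreground samples, and that recovers every pattern with error $O(\sqrt{p/N_2})$. The two mixing matrices need only be well conditioned, with no foreground pattern close to a background pattern. The error and the background sample size are optimal among all estimators. We also show that, for a bounded number of foreground patterns, a large background reduces the foreground sample size to the optimal $O(p)$.
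\end{abstract}

\maketitle

\section{Introduction}

Many experiments produce a dataset of interest, the foreground, along with a control, the background. Contrastive methods look for the structure that is particular to the foreground. The two kinds of data can have very different costs, so it is useful to know how many samples of each are needed.

The contrastive viewpoint was developed for topic models in \cite{ZHPA13} and for principal component analysis in \cite{AZBZ18}. Wang, Maraj and Seigal \cite{WMS24} brought it to independent component analysis (ICA). Their error analysis leads to an end-to-end bound for the recovery of the foreground patterns in $\RR^p$ from $N_1$ background and $N_2$ foreground samples \cite[Theorem 4.8]{WMS24}. They point out that the sample sizes it requires exceed the $O(p^2)$ that suffice for ordinary ICA \cite{AY25}, and they pose the problem of reducing them \cite[Remark 4.9]{WMS24}.

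We solve this problem with a new algorithm, see Table~\ref{tab}. The foreground sample size drops to $O(p^2)$, and the background sample size drops much further, to $O(\log p)$. The reason is that the foreground determines all of the patterns. The background is needed only to say which of them are shared, and this costs one scalar test per pattern. When few background patterns overlap with the foreground patterns, the quadratic cost can be paid by either dataset.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lccc}
\toprule
 & $N_1$ & $N_2$ & error \\
\midrule
\cite[Theorem 4.8]{WMS24} & $\widetilde O(p^3)$ & $\widetilde O(p^4)$ & $O(\epsilon^2)+\widetilde O\big((p^3/N_1)^{1/4}+(p^4/N_2)^{1/2}\big)$\\
Theorem~\ref{thm:main} & $O(\log p)$ & $O(p^2)$ & $O\big((p/N_2)^{1/2}\big)$\\
Theorem~\ref{thm:few} (few overlaps) & $O(p^2)$ & $O(p+\ell^2)$ & $O\big((p/N_2)^{1/2}\big)$\\
\bottomrule
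\end{tabular}
\medskip
\caption{Sufficient sample sizes, and the error above these sizes. Here $\ell$ is the number of foreground patterns and $\epsilon$ bounds their inner products.}
\label{tab}
\end{table}

We prove that the rate $\sqrt{p/N_2}$ and the background sample size $\log p$ cannot be improved. The contribution is theoretical. The exponent in our running time depends on the conditioning of the model, and we do not propose the algorithm as a practical replacement for that of \cite{WMS24}.

Section~\ref{sec:model} gives the model and reviews earlier work. Section~\ref{sec:tools} constructs polynomials that isolate one pattern from a cumulant tensor. The algorithm and its error analysis are in Section~\ref{sec:alg}, and the lower bounds are in Section~\ref{sec:lower}.

\section{From contrastive ICA to sample complexity}\label{sec:model}

In the cICA model of \cite{WMS24}, the background and foreground are
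\[
\by=A\bz \qquad\text{and}\qquad \bx=A\bz'+B\bs .
\]
The background patterns are the columns $a_1,\dots,a_r$ of $A\in\RR^{p\times r}$, and the foreground patterns are the columns $b_1,\dots,b_\ell$ of $B\in\RR^{p\times\ell}$. The coordinates of $\bz$ are independent, as are those of $(\bz',\bs)$. The fourth cumulants are
\[
\kappa_4(\by)=\sum_{i=1}^r\lambda_i a_i^{\otimes4},\qquad
\kappa_4(\bx)=\sum_{i=1}^r\lambda_i' a_i^{\otimes4}+\sum_{j=1}^\ell\nu_j b_j^{\otimes4},
\]
where $\lambda_i,\lambda_i',\nu_j$ are the fourth cumulants of $z_i,z_i',s_j$. We observe $N_1$ copies of $\by$ and $N_2$ copies of $\bx$, all independent. The ranks $r$ and $\ell$ are unknown. Patterns are defined up to sign, so we compare them using $\dist(u,v)=\min\{\|u-v\|,\|u+v\|\}$.

We fix a constant $L\ge4$ and make the following assumptions.
\begin{enumerate}[(A1)]
\item Each of $A$ and $B$ has linearly independent unit columns, and singular values in $[1/L,L]$.
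\item We have $|\ip{a_i}{b_j}|\le1-1/L$ for all $i,j$.
\item Each source $h$ satisfies $\EE h=0$, $\EE e^{th}\le e^{Lt^2/2}$ for all $t\in\RR$, and $|\kappa_4(h)|\ge1/L$.
\end{enumerate}
The foreground can be overcomplete, with up to $2p$ sources.

We compare these with the hypotheses of \cite[Theorem 4.8]{WMS24}. That theorem assumes $(r-1)\max_{i\ne j}|\ip{a_i}{a_j}|=o(1)$, which implies (A1) for $A$. It assumes $|\ip{b_i}{b_j}|\le\epsilon$ for $i\neq j$, and the coefficient of $\epsilon^2$ in its bound for the patterns is at least $8\sqrt2\,\ell(\ell-1)$, by the formulas in \cite[Appendix B]{WMS24}. This term is below the trivial bound $\sqrt2$ only if $(\ell-1)\epsilon<1/2$, which implies (A1) for $B$. Assumption (A3) is the uniform version of their assumption of sub-Gaussian sources with nonzero fourth cumulants. Unlike them, we do not need the $\nu_j$ to be distinct. A separation such as (A2) is not listed in their theorem, but some separation is necessary: if $b_1=a_1$, then exchanging $z_1'$ and $s_1$ exchanges $\lambda_1'$ and $\nu_1$ and changes neither distribution.

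\subsection{Related Work}

For square ICA, Auddy and Yuan \cite{AY25} show that the minimax rate is $\sqrt{p/N}$ and attain it in polynomial time when $N\gtrsim p^2$. They give a lower bound of $p^2$ samples, up to logarithms, for low-degree polynomial algorithms. This concerns a restricted class of algorithms; see \cite{VX15} for a different approach to the square case that aims at nearly linear sample size. Bi et al.\ \cite{BGC26} study several datasets with one invertible mixing matrix, and use changes in the source variances to reduce the sample size. These works do not cover an overcomplete foreground, or patterns that occur in only one dataset. Shared sources in unpaired datasets are identified in \cite{SSDU23}, by running ICA on each dataset.

Overcomplete ICA is identifiable for non-Gaussian sources and pairwise non-parallel columns \cite{EK04}. Fourier PCA \cite{GVX14} learns it from a polynomial number of samples. The analysis in \cite{AGJ14}, whose cumulant estimates are used in \cite{WMS24}, reaches a quadratic sample size for random mixing matrices when labeled data provide an initialization. Tensor decompositions that tolerate constant error in a flattening are given in \cite{MSS16,SS17,HSS19}. At order four, they assume near-orthogonality or an algebraic nondegeneracy of the components. Under (A1)--(A3), the fourth cumulants need not even determine $B$: if $p=r=\ell=2$ and $A$ is known, then $\kappa_4(\bx)$ has five distinct entries and six unknown parameters. We therefore use the fourth cumulant to make a list of candidates, and higher cumulants to choose from the list.

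Several ingredients come from earlier work. The formula for cumulants via roots of unity is due to Good \cite{Goo75}. Repeating a Gaussian contraction until it is unusually aligned with a target is the rounding method of \cite{MSS16,SS17}. Denoising a flattened cumulant by a projection learned from other samples follows \cite{AY25}. Learning a latent variable model through a small cover of its parameters appears in \cite{DK20}. Our refinement step is a variant of the fixed-point iteration of \cite{HO97}, with interpolating polynomials like those used for the recovery of sparse measures \cite{dCG12}.

\section{Isolating a pattern}\label{sec:tools}

Write $W=(A\ \ B)$, with columns $w_1,\dots,w_m$, where $m=r+\ell\le 2p$. Let $h_1,\dots,h_m$ be the coordinates of $(\bz',\bs)$. We use $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. By (A1) and (A2),
\begin{equation}\label{eq:W}
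\|W\|_2\le2L,\qquad \dist(w_i,w_j)\ge1/L\quad\text{for } i\ne j .
\end{equation}
The letters $C$ and $c$ denote positive constants that depend only on $L$, unless stated otherwise. They can change from line to line. We assume that $p$ exceeds a large constant. This loses no generality, since we can append zero coordinates to the data.

\subsection{Estimating cumulants}

For a real homogeneous polynomial $F$ of degree $k$ on $\RR^p$, set
\[
\Lambda_k(F)=\sum_{j=1}^m\kappa_k(h_j)F(w_j).
\]
This is the pairing of $F$ with $\kappa_k(\bx)$. By (A3), $|\kappa_k(h_j)|$ is bounded in terms of $k$ and $L$. We extend $\ip{\cdot}{\cdot}$ bilinearly to complex vectors.

\begin{lemma}\label{lem:good}
Let $k\ge2$, let $\omega$ be a primitive $k$-th root of unity, and let $\xi=\sum_{t=1}^k\omega^t\bx^{(t)}$, where the $\bx^{(t)}$ are independent copies of $\bx$.
\begin{enumerate}[(a)]
\item We have $\EE F(\xi)=k\Lambda_k(F)$ for every $F$ homogeneous of degree $k$.
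\item For a unit vector $u$ and $\beta\ge1$, we have $(\EE|\ip u\xi|^\beta)^{1/\beta}\le Ck\sqrt\beta$.
\item If $k=4$ and $F(w)=\ip Z{w^{\otimes4}}$, then $\Var F(\xi)\le C\|Z\|_F^2$.
\end{enumerate}
The analogous statements hold for $\by$ and for orthogonal projections of $\bx$.
\end{lemma}

\begin{proof}
We have $\xi=W\zeta$, where the coordinates $\zeta_j=\sum_t\omega^th_j^{(t)}$ are independent. The sum $\sum_t\omega^{tn}$ vanishes unless $k$ divides $n$. Hence, for $u$ near zero,
\[
\log\EE e^{\ip u\xi}=\frac{k}{k!}\sum_j\kappa_k(h_j)\ip u{w_j}^k+O(\|u\|^{2k}).
\]
Exponentiating and comparing terms of degree $k$ gives (a) for $F=\ip u\cdot^k$, and such powers span the forms of degree $k$. Part (b) holds because $\EE e^{t\ip u\bx}\le e^{Lt^2\|W\T u\|^2/2}$.

For (c), the law of $\zeta_j$ is invariant under multiplication by $\omega$. So $\EE\zeta_j^a\bar\zeta_j^b=0$ unless $a\equiv b \pmod 4$. It follows that distinct monomials of degree four in $\zeta$ are uncorrelated. Indeed, their mixed moment and the product of their means both vanish, unless the monomials are $\zeta_i^4$ and $\zeta_j^4$, which are independent. Now $F(\xi)=\ip{Z'}{\zeta^{\otimes4}}$ with $\|Z'\|_F\le\|W\|_2^4\|Z\|_F$. Each monomial has bounded variance, and its coefficient is a sum of at most $24$ entries of $Z'$.
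\end{proof}

Thus $\re F(\xi)/k$ is an unbiased estimate of $\Lambda_k(F)$ that uses $k$ samples. The next lemma lets us use high-order cumulants without making an assumption about them.

\begin{lemma}\label{lem:cum}
For every $k_0$ there are $K$ and $c_0>0$, depending only on $k_0$ and $L$, such that every $h$ satisfying (A3) has $|\kappa_k(h)|\ge c_0$ for some $k\in[k_0,K]$.
\end{lemma}

\begin{proof}
The laws that satisfy (A3) have uniformly sub-Gaussian tails. They form a weakly compact set, on which each cumulant is continuous. Suppose one of them has $\kappa_k=0$ for all $k\ge k_0$. Then the real analytic function $\log\EE e^{th}$ is a polynomial. It lies between $0$ and $Lt^2/2$, so it has degree at most two, which contradicts $\kappa_4\ne0$. Hence the open sets $\{\kappa_k\ne0\}$, $k\ge k_0$, form a cover. Those with $k\le K$ suffice, for some $K$. The continuous function $\max_{k_0\le k\le K}|\kappa_k|$ then has a positive minimum.
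\end{proof}

\subsection{Polynomials that vanish on all patterns but one}

For an even integer $d$ and a finite set $\cL$ of unit vectors, define
\[
\cF_d(\cL)=\Big\{\sum_{v\in\cL}\alpha_v\ip v\cdot^d:\ \sum_{v}|\alpha_v|\le2\Big\}.
\]
Every $f\in\cF_d(\cL)$ satisfies, for unit vectors $u$ and $u'$,
\begin{equation}\label{eq:lip}
|f(u)|\le2,\qquad |f(u)-f(u')|\le2d\,\dist(u,u').
\end{equation}
By Lemma~\ref{lem:good}(b), each moment of $f(\xi)$ is bounded independently of $p$ and $\cL$. For $0<\gamma<1$, let $d(\gamma)$ be the least even integer $d$ with $9L^2(1-\gamma^2/2)^{d-2}\le1/2$.

\begin{lemma}\label{lem:interp}
Let $u_1,\dots,u_n$ be unit vectors at pairwise distance at least $\gamma$, forming a matrix of operator norm at most $3L$. Let $d=d(\gamma)$. Suppose that $\cL$ has an element within distance $\eta$ of each $u_j$. Then for each $i$ there is $f\in\cF_d(\cL)$ with $|f(u_j)-\one_{i=j}|\le2d\eta$ for all $j$.
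\end{lemma}

\begin{proof}
Let $G$ be the matrix with entries $\ip{u_j}{u_t}^d$. Its diagonal entries are one, and
\[
\sum_{t\ne j}|G_{jt}|\le(1-\gamma^2/2)^{d-2}\sum_t\ip{u_j}{u_t}^2\le\tfrac12 .
\]
By the Neumann series, $\alpha=G^{-1}e_i$ has $\|\alpha\|_1\le2$. The polynomial $\sum_t\alpha_t\ip{u_t}\cdot^d$ equals $\one_{i=j}$ at $u_j$. Replacing each $u_t$ by a nearest element of $\cL$ changes it by at most $2d\eta$ on the sphere.
\end{proof}

The degree $d(\gamma)$ is too large for use with the fourth cumulant. In cICA the patterns form two linearly independent families, and this gives an isolating polynomial of degree three.

\begin{lemma}\label{lem:cubic}
There is $c_1>0$ with the following property. For each $i$ there are vectors $u,v,v'$ of norm at most one such that $\ip u{w_j}\ip v{w_j}\ip{v'}{w_j}$ is zero for $j\ne i$ and at least $c_1$ for $j=i$. Each of $u,v,v'$ equals $W\alpha$ for some $\|\alpha\|\le C$. If $w_i$ is a column of $B$, then $u=B\alpha$ with $\|\alpha\|\le C$.
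\end{lemma}

\begin{proof}
It suffices to find such vectors of norm at most $C$ and rescale. By the symmetry between $A$ and $B$, we may take $w_i=b_1$. Let $u=B(B\T B)^{-1}e_1$, so that $\ip u{b_j}=\one_{j=1}$. We need $v,v'$ with $\ip v{a_j}\ip{v'}{a_j}=0$ for all $j$ and $\ip v{b_1},\ip{v'}{b_1}\ge c$.

Write $b_1=A\alpha+b^\perp$, where $A\T b^\perp=0$ and $\|\alpha\|\le L$. If $\|b^\perp\|\ge1/(2L)$, take $v=v'=b^\perp$. Otherwise, order the columns of $A$ so that $|\alpha_1|\ge|\alpha_2|\ge\cdots$. By (A2), we have $\|b_1-\alpha_1a_1\|\ge1/L$. Therefore $\|\sum_{j\ge2}\alpha_ja_j\|\ge1/(2L)$, and $\sum_{j\ge2}\alpha_j^2\ge1/(4L^4)$. Write $\alpha=\alpha^{\rm o}+\alpha^{\rm e}$, with summands supported on the odd and the even indices. The ordering gives
\[
\|\alpha^{\rm o}\|^2\ge\|\alpha^{\rm e}\|^2\ge\tfrac12\sum_{j\ge2}\alpha_j^2\ge\frac1{8L^4}.
\]
Take $v=A(A\T A)^{-1}\alpha^{\rm o}$ and $v'=A(A\T A)^{-1}\alpha^{\rm e}$. Then $\ip v{a_j}\ip{v'}{a_j}=\alpha^{\rm o}_j\alpha^{\rm e}_j=0$, while $\ip v{b_1}=\|\alpha^{\rm o}\|^2$ and $\ip{v'}{b_1}=\|\alpha^{\rm e}\|^2$.
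\end{proof}

\section{List decoding for cICA}\label{sec:alg}

We state the algorithm and the error bounds in Section~\ref{sec:state}. We analyze the four steps in Section~\ref{sec:steps} and combine them in Section~\ref{sec:error}.

\subsection{The algorithm and its guarantees}\label{sec:state}

Each step of Algorithm~\ref{alg} uses its own part of the foreground sample. The background enters only in the last step. The algorithm depends on $L$. We count arithmetic operations on real numbers, and we treat eigendecompositions and convex programs as solved exactly; solving them to inverse polynomial accuracy changes only the constants.

\begin{algorithm}[htbp]
\caption{Recover $A$ and $B$ from samples}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\Require $N_1$ samples of $\by$ and $N_2$ samples of $\bx$.
\State \textbf{List:} From random contractions of an estimate of $\kappa_4(\bx)$, form a list of unit vectors that approximates every column of $W$ (Proposition~\ref{prop:list}).
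\State \textbf{Select:} Test each candidate with a linear program, and keep one candidate per column (Proposition~\ref{prop:select}).
\State \textbf{Refine:} Improve the estimates by a fixed-point iteration (Proposition~\ref{prop:refine}).
\State \textbf{Contrast:} Estimate the coefficient of each pattern in $\kappa_4(\bx)$ and in $\kappa_4(\by)$ (Proposition~\ref{prop:coef}). Assign the pattern to $A$ if the second estimate has absolute value at least $1/(2L)$, and to $B$ otherwise.
\renewcommand{\algorithmicrequire}{\textbf{Output:}}
\Require Patterns $\hat a_i,\hat b_j$ and their foreground coefficients $\hat\lambda_i',\hat\nu_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is $C=C(L)$ such that the following holds for every $p\ge2$ and every model satisfying (A1)--(A3). If
\[
N_1\ge C\log p\qquad\text{and}\qquad N_2\ge Cp^2,
\]
then, with probability at least $1-p^{-10}$, Algorithm~\ref{alg} returns exactly $r$ background and $\ell$ foreground patterns and, after reordering,
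\begin{equation}\label{eq:main}
\dist(\hat a_i,a_i),\ \ \dist(\hat b_j,b_j),\ \ |\hat\lambda_i'-\lambda_i'|,\ \ |\hat\nu_j-\nu_j|\ \le\ C\sqrt{p/N_2}
\end{equation}
for all $i$ and $j$. For fixed $L$, the running time is polynomial in $p$, $N_1$ and $N_2$.
\end{theorem}

Only Step 1 needs more than $O(p)$ samples. A large background lets us perform it in a small subspace. Let $a_1^*,\dots,a_r^*$ be the columns of $A(A\T A)^{-1}$. We say that $a_i$ is \emph{$\theta$-overlapping} if $\max\{\|B\T a_i\|,\|B\T a_i^*\|\}>\theta$.

\begin{theorem}\label{thm:few}
There is $\theta=\theta(L)>0$ with the following property. For every $J\ge0$, there are $C=C(L,J)$ and a polynomial-time algorithm such that the conclusion of Theorem~\ref{thm:main} holds for every model satisfying (A1)--(A3) with at most $J$ patterns that are $\theta$-overlapping, provided
\[
N_1\ge C\log p,\qquad N_2\ge C(p+\ell^2),\qquad N_1+N_2\ge Cp^2 .
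\]
\end{theorem}

\begin{remark}
We have $\sum_i(\|B\T a_i\|^2+\|B\T a_i^*\|^2)\le2L^2\ell$, so at most $2L^2\ell/\theta^2$ patterns are $\theta$-overlapping. Hence, for bounded $\ell$, Theorem~\ref{thm:few} needs no assumption beyond (A1)--(A3). If the column space of $B$ is uniformly random, then $\|B\T a_i\|$ and $\|B\T a_i^*\|$ are all $O(\sqrt{(\ell+\log p)/p})$ with high probability. In that case we can take $J=0$ for all $\ell\le cp$.
\end{remark}

\subsection{Properties of the four steps}\label{sec:steps}

In each proposition, the given vectors are fixed and the samples are fresh. The concentration inequalities (F1)--(F4) are stated in Appendix~\ref{app:facts}.

\begin{proposition}\label{prop:list}
Fix $\eta>0$ and an integer $q\in[\sqrt p,p]$. Let $\Pi$ be the orthogonal projection onto a given subspace of dimension at most $q$, and let $T=\kappa_4(\Pi\bx)$. From $Cq^2$ foreground samples we can compute a list of vectors in time $p^C$, where $C=C(L,\eta)$, with the following property. For any fixed $u,v,v'$ of norm at most one, the list has an element $g$ with $\|g-T(u,v,v',\cdot)\|\le\eta$, with probability at least $1-p^{-12}$.
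\end{proposition}

The proof is in Appendix~\ref{app:list}. It shows that a rescaled Gaussian contraction of a denoised estimate of $T$ is close to the matrix $T(u,v,\cdot,\cdot)$ with probability $p^{-C}$. This matrix has a bounded number of large eigenvalues, so we can search the span of their eigenvectors.

The list has many spurious elements. To remove them, we ask whether a polynomial can be large at a candidate and still annihilate the cumulants near it.

\begin{proposition}\label{prop:select}
For each $\gamma\in(0,\frac1{5L})$ there is $\eta=\eta(L,\gamma)>0$ with the following property. Let $\cL$ be a set of unit vectors that has an element within distance $\eta$ of each $w_i$. From $C(L,\gamma)\log(p|\cL|)$ foreground samples, in time polynomial in $p$ and $|\cL|$, we can find $m$ and unit vectors $\hat w_1,\dots,\hat w_m$ with $\dist(\hat w_i,w_i)\le\gamma$ after reordering, with probability at least $1-p^{-12}$.
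\end{proposition}

\begin{proof}
In this proof, constants also depend on $\gamma$. Let $d=d(\gamma)$, and take $K$ and $c_0$ from Lemma~\ref{lem:cum} with $k_0=2d+2$. Define the score of $u\in\cL$ to be
\[
S(u)=\min_{\substack{f\in\cF_d(\cL)\\ f(u)\ge1/2}}\ \ \max_{\substack{v\in\cL\\ k_0\le k\le K}}
\big|\Lambda_k\big(f\,\ip v\cdot^d\,\ip u\cdot^{k-2d}\big)\big| .
\]
The minimum is over a nonempty set, since $f=\ip u\cdot^d$ is allowed. As $k-2d\ge2$, the bound \eqref{eq:W} gives
\begin{equation}\label{eq:local}
\sum_j|\kappa_k(h_j)|\,|\ip u{w_j}|^{k-2d}\le C .
\end{equation}

Suppose that $\dist(u,w_j)\ge\gamma$ for all $j$. Apply Lemma~\ref{lem:interp} to the vectors $u,w_1,\dots,w_m$. For small $\eta$, it gives $f\in\cF_d(\cL)$ with $f(u)\ge1/2$ and $|f(w_j)|\le2d\eta$ for all $j$. Hence $S(u)\le C\eta$, by \eqref{eq:local}.

Suppose instead that $\dist(u,w_i)\le\eta$. Choose $k\in[k_0,K]$ with $|\kappa_k(h_i)|\ge c_0$. Lemma~\ref{lem:interp} gives $g\in\cF_d(\cL)$ with $|g(w_j)-\one_{i=j}|\le2d\eta$. Every $f$ in the minimum has $f(w_i)\ge1/2-2d\eta$, by \eqref{eq:lip}. Using \eqref{eq:local} for the terms $j\ne i$, we obtain
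\[
\big|\Lambda_k\big(fg\,\ip u\cdot^{k-2d}\big)\big|\ge c_0/2-C\eta .
\]
The polynomial $g$ is a combination of the $\ip v\cdot^d$ of total weight at most two. Hence $S(u)\ge c_0/4-C\eta$.

Choose $\eta\le\gamma$ so that both terms $C\eta$ are at most $c_0/32$. Estimate each of the at most $K|\cL|^3$ numbers $\Lambda_k(\ip{v'}\cdot^d\ip v\cdot^d\ip u\cdot^{k-2d})$ to within $c_0/32$. By Lemma~\ref{lem:good} and (F1), the stated number of samples suffices. Substituting these estimates in the definition of $S(u)$ gives a linear program in the coefficients of $f$, whose value is within $c_0/16$ of $S(u)$. Accept $u$ if this value exceeds $c_0/8$.

Every accepted vector is within $\gamma$ of a column, and every column is within $\gamma$ of an accepted vector. Two accepted vectors are at distance at most $2\gamma$ if they belong to the same column, and at least $1/L-2\gamma>2\gamma$ otherwise. We return one vector from each cluster.
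\end{proof}

Next we improve the accuracy. The square of an interpolating polynomial vanishes to second order at the other patterns. This is what removes the bias due to non-orthogonality.

\begin{proposition}\label{prop:refine}
There is $\gamma=\gamma(L)\in(0,\frac1{5L})$ with the following property. Given unit vectors with $\dist(\hat w_i,w_i)\le\gamma$ for all $i$, and $N\ge Cp$ foreground samples, we can compute in polynomial time unit vectors within distance $C\sqrt{p/N}$ of $w_1,\dots,w_m$, with probability at least $1-p^{-12}$.
\end{proposition}

\begin{proof}
Let $d=d(1/L)$, and take $K$ and $c_0$ from Lemma~\ref{lem:cum} with $k_0=2d+2$. These do not depend on $\gamma$.

We describe one round, starting from estimates with errors at most $\delta\le\gamma$. By linear programming, find $f_i\in\cF_d(\{\hat w_1,\dots,\hat w_m\})$ that minimizes $\max_j|f_i(\hat w_j)-\one_{i=j}|$. The minimum is at most $4d\delta$, by Lemma~\ref{lem:interp} and \eqref{eq:lip}. Hence $|f_i(w_j)-\one_{i=j}|\le6d\delta$. For $k_0\le k\le K$, define
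\[
Y_{ik}=\tfrac1k\re\big[f_i(\xi)^2\ip{\hat w_i}\xi^{k-2d-1}\xi\big].
\]
Lemma~\ref{lem:good}(a), applied to each coordinate, gives
\[
\EE Y_{ik}=\sum_j\kappa_k(h_j)f_i(w_j)^2\ip{\hat w_i}{w_j}^{k-2d-1}w_j .
\]
Since $k-2d-1\ge1$, the sum of the terms with $j\ne i$ has norm at most $\|W\|_2\cdot C\delta^2\|W\T\hat w_i\|\le C\delta^2$. The term $j=i$ is a multiple of $w_i$. If $\gamma$ is small, it has norm at least $c_0/2$ for some $k$.

Average $n$ copies of $Y_{ik}$, choose the $k$ whose average has the largest norm, and normalize that average. This is the new estimate of $w_i$. Suppose that every average is within $e\le\gamma$ of its mean. For small $\gamma$, the chosen average has norm at least $c_0/4$, and its component orthogonal to $w_i$ has norm at most $C\delta^2+e$. So the new error is at most
\begin{equation}\label{eq:round}
C_1(\delta^2+e),
\end{equation}
where $C_1\ge1$ depends only on $L$. We require $\gamma\le1/(4C_1)$.

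By Lemma~\ref{lem:good}(b) and H\"older's inequality, $\EE\ip v{Y_{ik}}^2\le C$ for unit vectors $v$, and $\EE\|Y_{ik}\|^{30}\le Cp^{15}$. In particular, the average $\bar Y_{ik}$ satisfies $\EE\|\bar Y_{ik}-\EE Y_{ik}\|\le C\sqrt{p/n}$. For $n\ge p$ and $\tau\ge1$, (F4) gives
\begin{equation}\label{eq:tail}
\PP\big(\|\bar Y_{ik}-\EE Y_{ik}\|>C_2\tau\sqrt{p/n}\big)\le e^{-\tau^2p}+C\tau^{-30}n^{-14}\le C\tau^{-2}p^{-14}.
\end{equation}

It remains to allocate the samples. Let $\delta_t=2^{-t}\gamma$ and $C_3=4C_1C_2\sqrt K$. Let $R$ be the largest integer with $\delta_R\ge C_3\sqrt{p/N}$. In round $t=1,\dots,R$, use $Kn_t$ fresh samples, where $n_t=\lfloor2^{t-R-1}N/K\rfloor$. The total is at most $N$. Since $N\ge Cp$, we have $R\ge1$ and $n_t\ge\max\{p,2^{t-R-2}N/K\}$. Apply \eqref{eq:tail} in round $t$ with $\tau=2^{(R-t)/2}$, conditionally on the earlier rounds. The sampling error is at most
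\[
2C_2\sqrt K\,2^{R-t}\sqrt{p/N}\le\delta_t/(2C_1).
\]
We also have $C_1\delta_{t-1}^2\le\delta_t/2$. By \eqref{eq:round} and induction, the error after round $t$ is at most $\delta_t$. The final error is $\delta_R<2C_3\sqrt{p/N}$. The failure probability is at most $\sum_tCmK2^{t-R}p^{-14}\le p^{-12}$.
\end{proof}

The last step finds, for each pattern, a statistic of bounded variance whose mean is close to the coefficient of that pattern. The same statistic works for both datasets.

\begin{proposition}\label{prop:coef}
Suppose we are given unit vectors with $\dist(\hat w_i,w_i)\le\delta$ for all $i$. From $N\ge C\log p$ foreground samples, we can estimate $\kappa_4(h_1),\dots,\kappa_4(h_m)$ in polynomial time, each to within $C\delta+C\sqrt{\log(p)/N}$, with probability at least $1-p^{-12}$. From $N$ background samples, we can estimate $\lambda_1,\dots,\lambda_m$ with the same guarantee, where $\lambda_i=0$ for $i>r$.
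\end{proposition}

\begin{proof}
Choose the signs of the $w_i$ so that $\|\hat w_i-w_i\|\le\delta$. Find a matrix $\bar W$ with $\|\bar W\|_2\le2L$ whose columns satisfy $\|\bar w_j\|\le1$ and $\|\bar w_j-\hat w_j\|\le\delta$. This is a convex problem, and $W$ is a solution. For $Z\in(\RR^p)^{\otimes3}$, let $\Psi(Z),\bar\Psi(Z)\in\RR^m$ have entries $\ip Z{w_j^{\otimes3}}$ and $\ip Z{\bar w_j^{\otimes3}}$. With $\Delta_j=w_j-\bar w_j$, we have
\[
w_j^{\otimes3}-\bar w_j^{\otimes3}=\Delta_j\otimes w_j\otimes w_j+\bar w_j\otimes\Delta_j\otimes w_j+\bar w_j\otimes\bar w_j\otimes\Delta_j .
\]
The first summand satisfies
\[
\sum_j\ip Z{\Delta_j\otimes w_j\otimes w_j}^2\le4\delta^2\sum_j\|Z(\cdot,\cdot,w_j)\|_F^2\le4\delta^2\|W\|_2^2\|Z\|_F^2 .
\]
The other two are bounded in the same way, using $\|\bar W\|_2$ for the third. Hence $\|\Psi(Z)-\bar\Psi(Z)\|\le C\delta\|Z\|_F$.

Let $Z_i$ minimize $\|\bar\Psi(Z)-e_i\|$ subject to $\|Z\|_F\le1/c_1$. By Lemma~\ref{lem:cubic}, some $Z$ in this ball has $\Psi(Z)=e_i$. So the minimum is at most $C\delta$, and $\|\Psi(Z_i)-e_i\|\le C\delta$. Define the quartic $F_i(w)=\ip{Z_i}{w^{\otimes3}}\ip{\hat w_i}w$. By the Cauchy--Schwarz inequality,
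\[
\sum_j|F_i(w_j)-\one_{i=j}|\le\|\Psi(Z_i)-e_i\|\,\|W\T\hat w_i\|+\delta\le C\delta .
\]
Therefore $\sum_j\kappa_4(h_j)F_i(w_j)$ is within $C\delta$ of $\kappa_4(h_i)$, and $\sum_j\lambda_jF_i(w_j)$ is within $C\delta$ of $\lambda_i$. These two sums are the means of $\re F_i(\xi)/4$, with $\xi$ formed from the foreground and from the background, respectively. The variances are at most $C$, by Lemma~\ref{lem:good}(c). We conclude by (F1) and a union bound over $i$.
\end{proof}

\subsection{Error analysis}\label{sec:error}

Fix $\gamma$ as in Proposition~\ref{prop:refine}, and then $\eta$ as in Proposition~\ref{prop:select}. Set $\eta'=c_1\eta/(4L)$. All three depend only on $L$. We will use the following observation. If a vector is within $2\eta'$ of $tw_i$, where $|t|\ge c_1/L$, then its normalization is within distance $\eta$ of $w_i$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split the foreground sample into four equal parts. Let $T=\kappa_4(\bx)$. For each $i$, the vectors of Lemma~\ref{lem:cubic} give $T(u,v,v',\cdot)=tw_i$ with $|t|\ge c_1/L$. Apply Proposition~\ref{prop:list} with $\Pi$ the identity, $q=p$ and accuracy $\eta'$, and normalize the nonzero vectors in the list. With probability at least $1-mp^{-12}$, the result has an element within distance $\eta$ of each $w_i$. It has at most $p^C$ elements.

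Propositions~\ref{prop:select} and~\ref{prop:refine} now give $m$ and estimates of all columns, with error $\delta\le C\sqrt{p/N_2}$. Proposition~\ref{prop:coef} gives the foreground coefficients to within $C\sqrt{p/N_2}$. It gives each $\lambda_i$ to within $C\sqrt{p/N_2}+C\sqrt{\log(p)/N_1}$, which is less than $1/(2L)$ when the constant in the sample sizes is large. We have $|\lambda_i|\ge1/L$ for $i\le r$, and $\lambda_i=0$ for $i>r$. So Step 4 assigns every pattern correctly. The failure probability is at most $(m+4)p^{-12}\le p^{-10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
If $N_2\ge N_1$, then Theorem~\ref{thm:main} applies. So we may assume $N_1\ge Cp^2/2$. Steps 2--4 need only $Cp$ foreground and $C\log p$ background samples. It therefore suffices to build, from half of each dataset, a list of $p^{C(L,J)}$ unit vectors that approximates every $w_i$ to within $\eta$. The constants $C$ in the error estimates below depend only on $L$, and not on $\theta$ or $J$.

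First run Steps 1--3 on the background, viewed as a foreground with $\ell=0$. This estimates each $a_i$ to within $C\sqrt{p/N_1}$. With suitable signs and order, $\|\hat A-A\|_2\le Cp/\sqrt{N_1}\le\theta$. For small $\theta$, the dual vectors $\hat a_i^*$ of $\hat A$ satisfy $\|\hat a_i^*-a_i^*\|\le C\theta$. We put the $\hat a_i$ in the list and require $\theta\le\eta$.

Next we find a small subspace that nearly contains the $b_j$. The covariance of $\bx$ is $\Sigma=\sum_j\sigma_j^2w_jw_j\T$, where $\sigma_j^2=\EE h_j^2\le L$. We have $\sigma_j\ge c$, because
\[
1/L\le|\kappa_4(h_j)|\le3\EE h_j^4\le3\sigma_j(\EE h_j^6)^{1/2}.
\]
The sample covariance $\hat\Sigma$ of $Cp/\theta^2$ foreground samples has $\|\hat\Sigma-\Sigma\|_2\le\theta$, with probability at least $1-2e^{-p}$ \cite[Chapter 4]{Ver18}. For each $I\subseteq\{1,\dots,r\}$ of size at most $J$, form
\[
S_I=\hat\Sigma-\sum_{i\notin I}\ip{\hat a_i^*}{\hat\Sigma\hat a_i^*}\,\hat a_i\hat a_i\T .
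\]
We perform the construction below for every such $I$ and take the union of the lists. We analyze only the choice in which $I$ indexes the $\theta$-overlapping patterns.

Let $W_I=(A_I\ \ B)$, where $A_I$ has the columns $a_i$ with $i\in I$. Let $\Sigma_I$ be the sum of $\sigma_j^2w_jw_j\T$ over the columns of $W_I$. For $i\notin I$ we have $|\ip{a_i^*}{\Sigma a_i^*}-\sigma_i^2|\le L\theta^2$. Since $\|A\|_2\le L$, it follows that $\|S_I-\Sigma_I\|_2\le C_4\theta$ for some $C_4=C_4(L)$. Let $\Pi$ project onto the eigenvectors of $S_I$ with eigenvalue above $C_4\theta$, and let $\Pi^\perp$ be the complementary projection. By Weyl's inequality, $\Pi$ has rank at most $\ell+J$. Moreover $\|\Pi^\perp\Sigma_I\Pi^\perp\|_2\le2C_4\theta$, and so
\begin{equation}\label{eq:proj}
\|\Pi^\perp W_I\|_2\le C\sqrt\theta .
\end{equation}

Fix $b_j$, and take $u,v,v'$ from Lemma~\ref{lem:cubic} applied to the pair $A_I,B$. With $T=\kappa_4(\bx)$, we have
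\[
T(u,v,v',\cdot)=tb_j+\sum_{i\notin I}\lambda_i'\ip u{a_i}\ip v{a_i}\ip{v'}{a_i}\,a_i,\qquad|t|\ge c_1/L .
\]
Since $u=B\alpha$ with $\|\alpha\|\le C$, we have $|\ip u{a_i}|\le C\theta$ for $i\notin I$. So the sum has norm at most $C\theta\|A\|_2\|A\T v\|\le C\theta$. By \eqref{eq:proj}, the projection $\Pi$ moves each of $u,v,v',b_j$ by at most $C\sqrt\theta$. By \eqref{eq:W}, the multilinear form $T$ is bounded by $C$ on unit vectors. Hence
\[
\kappa_4(\Pi\bx)(u,v,v',\cdot)=\Pi\,T(\Pi u,\Pi v,\Pi v',\cdot)
\]
is within $C\sqrt\theta$ of $tb_j$. We fix $\theta=\theta(L)$ so that $C\sqrt\theta\le\eta'$.

Let $q\le p$ be the largest integer for which Proposition~\ref{prop:list}, with accuracy $\eta'$, uses at most $N_2/4$ samples. The assumption on $N_2$ gives $q\ge\sqrt p$ and $q\ge\min\{p,\ell+J\}$. Skip any $I$ whose projection has rank above $q$, and apply the proposition to the others, with fresh samples. For the choice of $I$ analyzed above, the list contains a vector within $2\eta'$ of $tb_j$, for each $j$. Normalizing completes the list. The total failure probability is at most $Cp^{-11}\le p^{-10}$.
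\end{proof}

\section{Lower bounds}\label{sec:lower}

The following bounds hold for all estimators, regardless of running time. In both, $A$ and $B$ have orthonormal columns and the ranks are known. The \emph{error} of an estimate is $\max_j\dist(\hat b_j,b_j)$, minimized over orderings.

\begin{proposition}\label{prop:lower}
Let $p\ge5$. There is an absolute constant $c>0$ such that the following hold for every estimator.
\begin{enumerate}[(a)]
\item If $N_1\le c\log p$ then, for any $N_2$, there is a model satisfying (A1)--(A3) for which the error is at least $1/3$ with probability at least $1-e^{-\sqrt p/6}$.
\item For any $N_1$ and $N_2$, there is a model satisfying (A1)--(A3), with $\ell=1$, for which the error is at least $\frac1{40}\min\{1,\sqrt{p/N_2}\}$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Give every source the law of $(\varepsilon+g)/\sqrt2$, where $\varepsilon$ is a uniform sign and $g$ is an independent standard Gaussian. It has variance one and fourth cumulant $-1/2$, and it satisfies (A3).

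(a) Take $n=\lfloor p/2\rfloor$ mutually orthogonal coordinate planes. In each, consider the two bases $\{e_1,e_2\}$ and $\{(e_1\pm e_2)/\sqrt2\}$. In each plane, an independent fair coin assigns one basis to $A$ and the other to $B$. Assumption (A2) holds because $1/\sqrt2\le3/4$. The law of $\bx$ does not depend on the coins. The components of $\by$ in the different planes are independent. Each has one of two positive densities $\phi_+,\phi_-$, according to its coin. Fix $0<\alpha<1$ with $\alpha\le\int\min\{\phi_+,\phi_-\}$. For $N_1$ samples, the corresponding integral is at least $\alpha^{N_1}$. The posterior of the coins is a product, so the probability of guessing all of them is at most $(1-\alpha^{N_1}/2)^n$. If $N_1\le\log p/(2\log(1/\alpha))$, this is at most $e^{-\sqrt p/6}$. An estimate with error below $1/3$ determines the coins, since the $4n$ vectors are at pairwise distance more than $2/3$.

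(b) Let $A$ be the identity, let $b_0=(1,\dots,1)/\sqrt p$, and let $\delta=\frac1{10}\min\{1,\sqrt{p/N_2}\}$. By a volume comparison, the unit ball of $b_0^\perp$ contains $2^{p-1}$ points $u$ that are $1/2$-separated. For each, let $B$ have the single column $b_u=\delta u+(1-\delta^2\|u\|^2)^{1/2}b_0$. Its entries are at most $3/4$ in absolute value, so (A2) holds. Distinct points satisfy $\delta/2\le\dist(b_u,b_{u'})=\|b_u-b_{u'}\|\le3\delta$.

The law of $\by$ does not depend on $u$. Given $s_1$ and the signs $\varepsilon$ in $\bz'$, the foreground is Gaussian with covariance half the identity. By convexity, the Kullback--Leibler divergence between two foreground laws is at most $\|b_u-b_{u'}\|^2\EE s_1^2\le9\delta^2$. By Fano's inequality, any guess of a uniformly random $u$ is wrong with probability at least
\[
1-\frac{9\delta^2N_2+\log2}{(p-1)\log2}\ge\frac12 .
\]
An estimate with error below $\delta/4$ determines $u$.
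\end{proof}

Part (a) shows that the background sample size in Theorem~\ref{thm:main} is optimal. Part (b) shows that the rate \eqref{eq:main} for the foreground patterns is optimal, even with unlimited background data. It also shows that the foreground sample size in Theorem~\ref{thm:few} is optimal for bounded $\ell$.

\section{Summary}

We have shown that cICA can be solved in polynomial time at the minimax rate, from $O(p^2)$ foreground and $O(\log p)$ background samples, without orthogonality. When few background patterns overlap with the foreground patterns, $O(p^2)$ background and $O(p+\ell^2)$ foreground samples also suffice.

Two questions remain. The first is whether the exponent in the running time can be made independent of $L$, with explicit constants; ours come in part from the compactness argument in Lemma~\ref{lem:cum}. The second concerns the quadratic terms. They agree with the low-degree threshold of \cite{AY25} for ordinary ICA, which is the case $r=0$, but we have not proved a computational lower bound. In particular, we do not know whether efficient recovery of a single foreground pattern requires $N_1+N_2$ to be of order $p^2$.

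\begin{thebibliography}{ALPT11}

\bibitem[AGJ14]{AGJ14} A.~Anandkumar, R.~Ge, and M.~Janzamin. Sample complexity analysis for learning overcomplete latent variable models through tensor methods. arXiv:1408.0553, 2014.

\bibitem[ALPT11]{ALPT11} R.~Adamczak, A.~E. Litvak, A.~Pajor, and N.~Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. {\em C. R. Math. Acad. Sci. Paris}, 349:195--200, 2011.

\bibitem[AY25]{AY25} A.~Auddy and M.~Yuan. Large-dimensional independent component analysis: Statistical optimality and computational tractability. {\em Ann. Statist.}, 53(2):477--505, 2025.

\bibitem[AZBZ18]{AZBZ18} A.~Abid, M.~J. Zhang, V.~K. Bagaria, and J.~Zou. Exploring patterns enriched in a dataset with contrastive principal component analysis. {\em Nature Communications}, 9:2134, 2018.

\bibitem[BGC$^+$26]{BGC26} Y.~Bi, Y.~Guo, J.~Cai, X.~Li, Z.~Li, and V.~D. Calhoun. From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228, 2026.

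\bibitem[CGT12]{CGT12} R.~Y. Chen, A.~Gittens, and J.~A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. {\em Inf. Inference}, 1:2--20, 2012.

\bibitem[dCG12]{dCG12} Y.~de~Castro and F.~Gamboa. Exact reconstruction using Beurling minimal extrapolation. {\em J. Math. Anal. Appl.}, 395:336--354, 2012.

\bibitem[DK20]{DK20} I.~Diakonikolas and D.~M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. In {\em FOCS}, 2020.

\bibitem[EK04]{EK04} J.~Eriksson and V.~Koivunen. Identifiability, separability, and uniqueness of linear ICA models. {\em IEEE Signal Process. Lett.}, 11(7):601--604, 2004.

\bibitem[EL08]{EL08} U.~Einmahl and D.~Li. Characterization of LIL behavior in Banach space. {\em Trans. Amer. Math. Soc.}, 360:6677--6693, 2008. Numbering as in arXiv:math/0608687.

\bibitem[Goo75]{Goo75} I.~J. Good. A new formula for cumulants. {\em Math. Proc. Cambridge Philos. Soc.}, 78:333--337, 1975.

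\bibitem[GVX14]{GVX14} N.~Goyal, S.~Vempala, and Y.~Xiao. Fourier PCA and robust tensor decomposition. In {\em STOC}, 2014.

\bibitem[HO97]{HO97} A.~Hyv\"arinen and E.~Oja. A fast fixed-point algorithm for independent component analysis. {\em Neural Computation}, 9(7):1483--1492, 1997.

\bibitem[HSS19]{HSS19} S.~B. Hopkins, T.~Schramm, and J.~Shi. A robust spectral algorithm for overcomplete tensor decomposition. In {\em COLT}, 2019.

\bibitem[LM19]{LM19} G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. {\em Found. Comput. Math.}, 19:1145--1190, 2019.

\bibitem[MSS16]{MSS16} T.~Ma, J.~Shi, and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. In {\em FOCS}, 2016.

\bibitem[SS17]{SS17} T.~Schramm and D.~Steurer. Fast and robust tensor decomposition with applications to dictionary learning. In {\em COLT}, 2017.

\bibitem[SSDU23]{SSDU23} N.~Sturma, C.~Squires, M.~Drton, and C.~Uhler. Unpaired multi-domain causal representation learning. In {\em NeurIPS}, 2023.

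\bibitem[Ver18]{Ver18} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[VX15]{VX15} S.~Vempala and Y.~Xiao. Max vs min: Tensor decomposition and ICA with nearly linear sample complexity. In {\em COLT}, 2015.

\bibitem[WMS24]{WMS24} K.~Wang, A.~Maraj, and A.~Seigal. Contrastive independent component analysis. arXiv:2407.02357, 2024.

\bibitem[ZHPA13]{ZHPA13} J.~Y. Zou, D.~J. Hsu, D.~C. Parkes, and R.~P. Adams. Contrastive learning using spectral methods. In {\em NeurIPS}, 2013.

\end{thebibliography}

\appendix

\section{Concentration inequalities}\label{app:facts}

We use standard properties of sub-Gaussian vectors, including the Hanson--Wright inequality \cite{Ver18}, and the following four results. The constants in them are absolute. We write $\|X\|_{L^\beta}=(\EE|X|^\beta)^{1/\beta}$, and $\|X\|_{\psi_1}$ for the sub-exponential norm.

\begin{enumerate}[(F1)]
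\item \cite[Theorem 2]{LM19}. Let $0<\alpha\le1/2$. Given $n\ge C\log(1/\alpha)$ independent copies of a real random variable of variance $\sigma^2$, the median-of-means estimate is within $C\sigma\sqrt{\log(1/\alpha)/n}$ of the mean, with probability at least $1-\alpha$.

\item \cite[Theorem 1]{ALPT11}. Let $X_1,\dots,X_n$ be independent copies of $X\in\RR^D$, with $n\ge D$. Suppose that, for some $\psi\ge1$, we have $\|\ip Xu\|_{\psi_1}\le\psi$ for all unit vectors $u$, and $\PP(\max_i\|X_i\|>\psi\sqrt D)\le e^{-\sqrt D}$. Then, with probability at least $1-2e^{-c\sqrt D}$,
\[
\Big\|\frac1n\sum_iX_iX_i\T-\EE XX\T\Big\|_2\le C\psi^2\sqrt{D/n}.
\]

\item \cite[Theorem A.1]{CGT12}, after symmetrization. Let $\bar Y$ be the average of $n$ independent copies of a random symmetric $q\times q$ matrix $Y$, where $q\ge3$. For $\beta\ge2\log q$,
\[
\big\|\,\|\bar Y-\EE Y\|_2\big\|_{L^\beta}\le C\sqrt{\beta\|\EE Y^2\|_2/n}+C\beta n^{1/\beta-1}\big\|\,\|Y\|_2\big\|_{L^\beta}.
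\]

\item \cite[Theorem 4]{EL08}. Let $S$ be the sum of $n$ independent copies of a centered random vector $Z$, with $\EE\ip Zv^2\le\sigma^2$ for all unit vectors $v$. For $t>0$,
\[
\PP\big(\|S\|\ge2\EE\|S\|+t\big)\le e^{-t^2/(3n\sigma^2)}+Cn\,\EE\|Z\|^{30}/t^{30}.
\]
\end{enumerate}

\section{Detailed proof of Proposition~\ref{prop:list}}\label{app:list}

Identify the range of $\Pi$ with a subspace of $\RR^q$, and replace $u,v,v'$ by their projections. In this appendix, $W$ and $w_j$ denote $\Pi W$ and $\Pi w_j$, so $\|W\|_2\le2L$ and $\|w_j\|\le1$. Set $\tau=\min\{\eta,1\}/12$. Constants $C_\tau$ depend on $L$ and $\tau$.

We view the flattening $M=\Mat(T)$ as a self-adjoint operator on the space of $q\times q$ matrices,
\[
MH=\sum_j\kappa_4(h_j)\,(w_j\T Hw_j)\,w_jw_j\T .
\]
We have $|\ip H{MH}|\le C\|W\T HW\|_F^2$ and $\|M\|_F^2\le C\sum_{i,j}\ip{w_i}{w_j}^4\le C\|WW\T\|_F^2$. Hence
\begin{equation}\label{eq:M}
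\|M\|_2\le C_5,\qquad\|M\|_F^2\le Cq,
\end{equation}
for some $C_5=C_5(L)$. We first construct an estimate of $M$ whose Gaussian contractions are small.

\begin{lemma}\label{lem:denoise}
From $C_\tau q^2$ samples we can compute a linear map $\Phi$, from $q\times q$ matrices to symmetric $q\times q$ matrices, such that with probability at least $1-p^{-13}$:
\begin{enumerate}[(a)]
\item $\|\Phi H-MH\|_F\le4\tau\|H\|_F$ for all $H$;
\item $\EE_G\|\Phi G\|_2\le C_\tau\sqrt{\log p}$, where $G$ has independent standard Gaussian entries.
\end{enumerate}
\end{lemma}

\begin{proof}
Form $\xi$ from $\Pi\bx$ as in Lemma~\ref{lem:good}, with $k=4$. Let $X$ and $X'$ be the real and imaginary parts of $\xi\otimes\xi$. By Lemma~\ref{lem:good}(a), the random operator
\[
H\mapsto\tfrac14\re\big[(\xi\T H\xi)\,\xi\xi\T\big]
\]
has mean $M$. Its matrix is $\frac14(XX\T-X'(X')\T)$. Let $M_1$ and $M_2$ be independent averages of $n=C_\tau q^2$ copies of it.

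For a real matrix $H$, the variable $\xi\T H\xi$ has mean zero, because $\sum_t\omega^{2t}=0$. It is a quadratic form in $4m$ independent sub-Gaussian sources, whose coefficient matrix has Frobenius norm $4\|W\T HW\|_F\le C\|H\|_F$. The Hanson--Wright inequality gives
\begin{equation}\label{eq:hw}
\|\xi\T H\xi\|_{\psi_1}\le C\|H\|_F .
\end{equation}
We also have $\|X\|,\|X'\|\le\|\xi\|^2$, and $\PP(\|\xi\|^2>Cq)\le e^{-2q}$ by Lemma~\ref{lem:good}(b) and a net argument. Since $ne^{-2q}\le e^{-q}$ for large $p$, we can apply (F2) to $X$ and to $X'$, with $D=q^2$. With probability at least $1-8e^{-cq}$,
\begin{equation}\label{eq:flat}
\|M_1-M\|_2\le\tau\qquad\text{and}\qquad\|M_2-M\|_2\le\tau .
\end{equation}

Let $P$ project onto the eigenvectors of $M_1$ whose eigenvalues exceed $2\tau$ in absolute value, and set $\Phi=M_2P$. The first inequality in \eqref{eq:flat} gives $\|M-MP\|_2\le3\tau$. Together with the second, this proves (a). The first inequality, Weyl's inequality and \eqref{eq:M} also show that $P$ has rank at most $Cq/\tau^2$.

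For (b), condition on $M_1$ satisfying its inequality in \eqref{eq:flat}. Write $\Phi G=MPG+(M_2-M)PG$. The first term is $\sum_j\kappa_4(h_j)g_jw_jw_j\T$, where $g_j=\ip{P(w_jw_j\T)}G$ is a centered Gaussian of variance at most one. Hence
\[
\EE_G\|MPG\|_2\le C\|W\|_2^2\,\EE\max_j|g_j|\le C\sqrt{\log p}.
\]

For the second term, fix $H$ with $\|H\|_F=1$. Let $Y=\frac14\re[(\xi\T H\xi)\xi\xi\T]$ and $\beta=\lceil14\log p\rceil$. For a unit vector $w$ we have $\|Yw\|\le|\xi\T H\xi|\,|\ip\xi w|\,\|\xi\|$. By \eqref{eq:hw}, Lemma~\ref{lem:good}(b) and H\"older's inequality,
\[
\|\EE Y^2\|_2\le Cq,\qquad\big\|\,\|Y\|_2\big\|_{L^\beta}\le C\beta^2q .
\]
We have $n\ge q^2$, $n^{1/\beta}\le C_\tau$ and $q\ge\sqrt p$. So (F3) gives
\[
\big\|\,\|(M_2-M)H\|_2\big\|_{L^\beta}\le C\sqrt{\beta/q}+C_\tau\beta^3/q\le C_\tau\sqrt{\log(p)/q}.
\]
The matrix $PG$ is independent of $M_2$. By the bound on the rank of $P$, the $L^\beta$ norm of $\|PG\|_F$ is at most $C_\tau\sqrt q$. Conditioning on $G$, we find that $\|(M_2-M)PG\|_2$ has $L^\beta$ norm at most $C_\tau\sqrt{\log p}$, over $M_2$ and $G$ jointly. By Jensen's inequality, the same bound holds for the $L^\beta$ norm of $\EE_G\|(M_2-M)PG\|_2$. By Markov's inequality, this expectation exceeds $eC_\tau\sqrt{\log p}$ with probability at most $e^{-\beta}\le p^{-14}$.
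\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Condition on the conclusions of Lemma~\ref{lem:denoise}. Let $t=2C_\tau\sqrt{\log p}/\tau$, with $C_\tau$ from part (b). Then $\PP(\|\Phi G\|_2\le t\tau)\ge1/2$.

Draw $\lceil60e^{t^2}\log p\rceil$ independent Gaussian matrices $G$. For each, let $E_G$ be the span of the eigenvectors of $\Phi G/t$ whose eigenvalues exceed $6\tau$ in absolute value. If $\dim E_G\le C_5^2/\tau^2$, add to the list a $\tau$-net of the ball of radius $C_5$ in $E_G$. Each net has at most $C_\tau$ points, and $e^{t^2}$ is a power of $p$ that depends only on $L$ and $\tau$. This gives the bound on the running time.

Now fix $u,v,v'$ and let $H=uv\T$, so that $\|H\|_F\le1$ and $T(u,v,v',\cdot)=(MH)v'$. Consider the set
\[
\mathcal E=\{G:\ \|\Phi G/t-MH\|_2\le5\tau\}.
\]
If $\|\Phi G\|_2\le t\tau$, then $G+tH\in\mathcal E$, by Lemma~\ref{lem:denoise}(a). A Gaussian change of measure and the Cauchy--Schwarz inequality give
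\[
\tfrac12\le\PP(G+tH\in\mathcal E)=\EE\big[\one_{\mathcal E}(G)\,e^{t\ip GH-t^2\|H\|_F^2/2}\big]\le\PP(G\in\mathcal E)^{1/2}e^{t^2/2}.
\]
Thus $\PP(G\in\mathcal E)\ge e^{-t^2}/4$, and some draw lies in $\mathcal E$ with probability at least $1-p^{-15}$.

Take such a draw. By Weyl's inequality, $\dim E_G$ is at most the number of singular values of the matrix $MH$ that exceed $\tau$. This is at most $C_5^2/\tau^2$, since $\|MH\|_F\le C_5$. So a net of $E_G$ was added to the list. The vector $(MH)v'$ has norm at most $C_5$. It is within $5\tau$ of $(\Phi G/t)v'$, which is within $6\tau$ of $E_G$. Hence it is within $12\tau\le\eta$ of the net. The failure probability is at most $p^{-13}+p^{-15}\le p^{-12}$.
\end{proof}

\end{document}
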